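# Pruning After a Rotation: A Lossless Threshold and a Square-Root Gain for N:M Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Hardware sparsity patterns are tied to a coordinate system, but a linear layer can be written in any orthonormal basis of its input. We study how much the choice of basis can reduce the relative squared Frobenius error of pruning an $m\times d$ weight matrix to a fixed N:M pattern, with or without square blocks. We first find the exact number of rows up to which every matrix can be rotated into the pattern without error. For 2:4 sparsity it is $d-1$.

Our main result concerns taller matrices and cheaper rotations. Let $\tau$ be the expected error of pruning a Gaussian matrix. For **every** weight matrix, a randomized polynomial-time algorithm finds a rotation with $b\times b$ diagonal blocks whose expected error is at most $\tau-c\sqrt{b/m}$, provided $b\le m\le cb^2$. The constant $c>0$ depends only on the pattern. A parameter overhead $\varepsilon=b/m$ therefore buys a gain of order $\sqrt\varepsilon$. On Gaussian weights, this order is optimal among all families of orthogonal transformations of comparable metric entropy. Additive corrections of that entropy, such as norm-bounded low-rank adapters, gain only $O(\varepsilon\log(3/\varepsilon))$ on the same weights.

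## 1 Introduction

Pruning speeds up a large model only when its zeros follow a pattern that a kernel can use (Mishra et al., 2021). The *Bonsai Networks* paper describes such patterns through blocks and groups. Its algorithm, ASTRA, adapts a group penalty until the weights obey the pattern, and its case study prunes a language-model head with 151936 outputs and 4096 inputs. The aim is a sparse model that reproduces its teacher. The guarantees, however, concern reaching the pattern and do not say how much of the teacher survives.

The answer depends on the basis. For an orthogonal $Q$ we have $Wx=(WQ)(Q^\top x)$, so we may prune $WQ$ instead of $W$. A rotation of the residual stream of an RMS-normalized transformer can be absorbed into its weights (Ashkboos et al., 2024). Elsewhere, a block-diagonal rotation can be applied at a small cost. Learned changes of basis improve N:M pruning in experiments (Chen & Wang, 2024; Gu et al., 2025; Liu et al., 2026). To our knowledge, no bound that holds for every matrix improves on a random rotation.

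We prove such a bound and show that its order is optimal. The main difficulty is that trained weights need not be random. Their rows may be correlated, clustered or of very different lengths. We show that every matrix offers one of two gains. Either a fixed choice of directions gives its rows unequal variances, or one random direction reveals directions in which the rows tend to be small exactly when they will be pruned.

### Contributions

All errors are in Frobenius norm, and all constants may depend on the pattern.

- We characterize the mask families into which every matrix of a given rank can be rotated. This gives the exact lossless threshold for block N:M patterns (Theorems 1–3).
- For every $m\times d$ matrix, we compute a rotation with $b\times b$ diagonal blocks that beats the Gaussian error by $c\sqrt{b/m}$, when $b\le m\le cb^2$ (Theorem 4).
- On Gaussian weights, we prove a matching bound for all orthogonal families of comparable entropy. We also prove a nearly quadratically smaller bound for additive corrections (Theorems 5 and 6).

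## 2 Preliminaries: Structured Magnitude Pruning

Fix integers $1\le N<M$ and $B\ge1$, and set $\rho=N/M$. Assume $B\mid m$ and $MB\mid d$, and write $n=md$. Cut an $m\times d$ matrix into $B\times B$ *blocks*. A *strip* is a row of blocks, and each strip is divided into *groups* of $M$ consecutive blocks. The set $\mathcal P$ consists of the matrices with at most $N$ nonzero blocks in each group. The 2:4 pattern is $(N,M,B)=(2,4,1)$, and the Bonsai kernel uses $(4,16,16)$.

For a group $y$, let $\ell(y)$ be the sum of its $M-N$ smallest squared block norms. Then $\operatorname{dist}(Y,\mathcal P)^2$ is the sum of $\ell$ over the groups of $Y$. Define

$$\operatorname{err}(Y)=\frac{\operatorname{dist}(Y,\mathcal P)^2}{\|Y\|_F^2},\qquad \mathcal E(m,d)=\sup_{W\ne0}\ \min_{Q\in O(d)}\operatorname{err}(WQ).$$

We call every orthogonal matrix a rotation. Without rotations, the worst-case error is $1-\rho$.

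For a group $y$ of independent standard Gaussians, put

$$\tau=\frac{\mathbb E\,\ell(y)}{MB^2},\qquad \Phi(Y)=\operatorname{dist}(Y,\mathcal P)^2-\tau\|Y\|_F^2 .$$

The excess error $\Phi$ is additive over groups. It satisfies

$$|\Phi(Y)|\le\|Y\|_F^2,\qquad |\Phi(Y)-\Phi(Y')|\le2\|Y-Y'\|_F(\|Y\|_F+\|Y'\|_F).\tag{1}$$

For $B=1$, a uniformly random rotation has expected error exactly $\tau$ on every matrix, since each row becomes spherically symmetric. For 2:4 sparsity, $\tau\approx0.132$.

Throughout, $c$ and $C$ are positive constants that depend only on $(N,M,B)$ and may change between lines. An unmarked matrix norm is the operator norm.

## 3 Method

### 3.1 Lossless Rotations

A *mask* is a subset of $[m]\times[d]$ on which nonzero entries are allowed. The results of this subsection are proved in Appendices A.2 and A.3.

**Theorem 1** (Staircase criterion). *Let $\mathcal M$ be a family of masks and let $r\le\min(m,d)$. The following are equivalent.*

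*(a) For every $W$ of rank at most $r$, some $WQ$ with $Q\in O(d)$ is supported in a mask of $\mathcal M$.*

*(b) Some mask of $\mathcal M$ has, for each $j\le r$, at least $j$ columns with at least $m-j+1$ entries.*

**Theorem 2** (Lossless threshold). *We have $\mathcal E(m,d)=0$ if and only if*

$$m\le m_\star:=\begin{cases}2\rho d-B,&\rho\le1/2,\\[2pt] \dfrac{d-B}{2(1-\rho)},&\rho\ge1/2.\end{cases}$$

Let $r=\min(m,d)$ and $\nu=mr-r(r-1)/2$. This is the number of degrees of freedom in $WW^\top$, which rotations preserve. For $B=1$, the condition $m\le m_\star$ is exactly $\nu\le\rho n$. Beyond this count, even unstructured and approximate pruning fails.

**Theorem 3** (Robustness of the threshold). *Let $W$ have independent standard Gaussian entries, and let $k\le\nu-\delta n$ with $\delta>0$. With probability at least $1-2e^{-n/2}$,*

$$\|WQ-S\|_F\ge e^{-C/\delta}\|W\|_F$$

*for every $Q\in O(d)$ and every $S$ with at most $k$ nonzero entries.*

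### 3.2 Variance Tilts

To handle general matrices, we choose $MB$ columns of the rotation at a time. Let $X\in\mathbb R^{m\times b}$ with $\|X\|_F=1$.

Multiplying a strip on the left by an orthogonal matrix changes no block norm of any product $XG$. We may therefore write the rows as $\sqrt{p_i}\,u_i^\top$, where $\sum_ip_i=1$ and the $u_i$ within each strip are orthonormal. Zero strips are ignored. A strip $\mathcal I$ has weight $p_{\mathcal I}=\sum_{i\in\mathcal I}p_i$ and profile $\lambda_i=p_i/p_{\mathcal I}$. It is *balanced* if all its $\lambda_i$ are at least $1/(2B)$. Let $\omega$ be the total weight of the unbalanced strips. When $B=1$, we have $\omega=0$.

A *tilt* is a symmetric $b\times b$ matrix $T$ with $\|T\|\le1$ and $\operatorname{tr}T=0$. Let $G_1,\dots,G_M$ be independent standard Gaussian $b\times B$ matrices, and let $g$ be the first column of $G_1$. The tilted frame is

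$$G=[\,G_1,\dots,G_{M-1},\,(I+T)^{1/2}G_M\,].\tag{2}$$

The tilt multiplies the variance of row $i$ in the last block by $1+u_i^\top Tu_i$.

For a strip $\mathcal I$, put $\xi_{ji}=\|G_j^\top u_i\|^2$ and $e_j=\sum_{i\in\mathcal I}\lambda_i\xi_{ji}$. Let $R$ be the $N$-th largest of $e_1,\dots,e_{M-1}$. Without a tilt, the last block is pruned when $e_M<R$. For $i\in\mathcal I$, define the marginal cost of variance, and collect these costs in a matrix:

$$\psi_i(g)=\mathbb E\big[\xi_{Mi}\mathbf 1\{e_M<R\}\mid g\big]-\tau B,\qquad A(g)=\sum_ip_i\psi_i(g)\,u_iu_i^\top .$$

Note that $|\psi_i|\le B$. We prove the following in Appendix A.4.

**Lemma 1** (Effect of a tilt).

*(a) If $T=\pm T_0$ for a fixed tilt $T_0$ and an independent uniform sign, then*

$$\mathbb E\,\Phi(XG)\le-c\Big(\omega+\sum_ip_i(u_i^\top T_0u_i)^2\Big).$$

*(b) If the tilt $T$ is a function of $g$, then $\mathbb E\,\Phi(XG)\le\mathbb E\langle A(g),T\rangle$.*

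The two available gains are thus measured by

$$\alpha=\max_T\sum_ip_i(u_i^\top Tu_i)^2,\qquad\beta=\mathbb E\max_T\langle A(g),T\rangle,$$

where $T$ ranges over tilts. The core of the paper is that these gains cannot both be small (proof in Appendix A.5).

**Lemma 2** (Dichotomy). *There is $c_0>0$ such that, if $b\le m\le c_0b^2$, every $X$ as above satisfies*

$$\omega+\alpha+\beta\ge c\sqrt{b/m}.$$

### 3.3 Tilted Rotation Algorithm

Suppose that $MB\mid b$ and $b\mid d$. Divide the columns of $W$ into *panels* of width $b$. Rotating each panel separately uses $db$ parameters, a fraction $b/m$ of the dense layer.

**Algorithm 1** (Tilted frame). The input is a nonzero matrix $X$.

1. Normalize $X$ as in Section 3.2, and draw $G_1,\dots,G_M$.
2. With probability $1/2$, take $T=\pm T_0$ with a uniform sign, where $T_0$ attains a constant fraction of $\alpha$ in expectation.
3. Otherwise, take the tilt $T$ minimizing $\langle A(g),T\rangle$.
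4. Form $G$ by (2) and return the orthonormal frame $U=G(G^\top G)^{-1/2}$.

**Algorithm 2** (Tilted rotation). For each panel:

1. For $\lfloor b/(2MB)\rfloor$ rounds, restrict the panel to the orthogonal complement of the directions already chosen. Append the frame returned by Algorithm 1, or any frame if the restriction is zero.
2. Complete these frames to an orthonormal basis uniformly at random.

**Theorem 4** (Square-root gain for every matrix). *There is $c>0$ such that the following holds when $b\le m\le cb^2$. For every nonzero $W\in\mathbb R^{m\times d}$, Algorithm 2 runs in randomized polynomial time, in real arithmetic, and returns a rotation $Q$ with $b\times b$ diagonal blocks satisfying*

$$\mathbb E\operatorname{err}(WQ)\le\tau-c\sqrt{b/m}.$$

See Appendix A.6 for the proof.

Applying the theorem to $WH^{1/2}$, with $H\succ0$, gives the same guarantee for the activation-weighted error. The input transformation is then $Q^\top H^{-1/2}$. It remains block diagonal when $H$ is diagonal, as in the weighting used by Wanda (Sun et al., 2024).

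### 3.4 Optimality

We measure a family of transformations by its metric entropy. A subset of a normed space has *size at most $P$* if, for every $\epsilon\in(0,1]$, it contains an $\epsilon$-net of at most $(3/\epsilon)^P$ points.

In operator norm, the panel rotations have size at most $db$, by the volume bound. Column permutations have size at most $d\log d$. Products of two families of isometries, of sizes $P_1$ and $P_2$, have size at most $2(P_1+P_2)$. The next theorem therefore also covers two-sided rotations combined with permutations.

**Theorem 5** (Orthogonal families). *Let $\mathcal U$ be a family of linear isometries of $(\mathbb R^{m\times d},\|\cdot\|_F)$ of size at most $P$ in operator norm, where $1\le P\le n$. For standard Gaussian $W$,*

$$\mathbb E\sup_{U\in\mathcal U}|\operatorname{err}(U(W))-\tau|\le C\sqrt{P/n}.$$

**Theorem 6** (Additive families). *Let $\mathcal L\subset\mathbb R^{m\times d}$ have size at most $P$ in the norm $\|\cdot\|_F/\sqrt n$, where $1\le P\le n$. For standard Gaussian $W$,*

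$$\frac1n\,\mathbb E\inf_{L\in\mathcal L}\operatorname{dist}(W-L,\mathcal P)^2\ge\tau-C\,\frac Pn\log\frac{3n}P.$$

Both are proved in Appendix A.7. Theorem 6 allows the mask and the correction to be optimized jointly. It covers rank-$r$ adapters with $\|L\|_F\le\sqrt n$: taking nets for their two factors gives $P=O(r(m+d))$.

Theorem 4 with $b=d$ and Theorem 5 with $P=d^2$ determine the minimax gain.

**Corollary 1.** *For $d\le m\le cd^2$,*

$$\tau-C\sqrt{d/m}\ \le\ \mathcal E(m,d)\ \le\ \tau-c\sqrt{d/m}.$$

## 4 Related Work

**Changes of Basis in Pruning.** SliceGPT (Ashkboos et al., 2024) rotates and then deletes columns. In Frobenius norm, keeping $\rho d$ columns is lossless only for matrices of rank at most $\rho d$. RotPruner (Chen & Wang, 2024) and DenoiseRotator (Gu et al., 2025) learn rotations before pruning. ARMOR (Liu et al., 2026) learns block-diagonal factors that need not be orthogonal, and SLiM (Mozaffari et al., 2025) adds low-rank adapters. Koyuncu (2026) derives order-statistic constants like $\tau$ for N:M pruning of random neurons. Bird (2026) obtains exact sparsification by two-sided diagonalization in networks with isotropic activations.

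**Zero Patterns Under Rotation.** The column-by-column construction for (b)⇒(a) in Theorem 1 is known from the identification of structural vector autoregressions (Rubio-Ramírez et al., 2010). Here we show that the staircase is necessary even when the mask may depend on the matrix. We also show that N:M patterns accommodate it without waste.

**Projection Pursuit and Advantage Over Random.** For Gaussian point clouds, the scale $\sqrt{d/m}$ appears in projection pursuit (Bickel et al., 2018; Montanari & Zhou, 2022). Theorem 4 obtains a deviation of this order, with a prescribed sign, for arbitrary rows and a complete orthonormal basis. Its spirit is close to beating a random assignment (Barak et al., 2015), and the spectral step resembles Hessian descent (Subag, 2021). Clipping a random matrix with a fourth-moment bound is a technique from noncommutative Khintchine inequalities (Haagerup & Musat, 2007).

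## 5 Examples

**2:4 sparsity.** Every $(d-1)\times d$ matrix is a 2:4-sparse matrix times an orthogonal matrix, and this fails for some $d\times d$ matrix. Treating all but the shortest row exactly gives $\mathcal E(d,d)\le1/d$.

**The Bonsai kernel.** At $d=4096$, any 2032 rows can be rotated exactly into the 4:16 pattern with $16\times16$ blocks. The full head is far beyond this threshold. For such tall layers, Corollary 1 gives an asymptotic gain of order $\sqrt{d/m}$, although only a fraction of order $d/m$ of the rows can be guaranteed to survive exactly.

## 6 Conclusion and Discussion

Rotations make N:M pruning lossless for every matrix up to an explicit number of rows. For $b\le m\le cb^2$, rotations of width $b$ beat the Gaussian error on every matrix by the square root of their parameter overhead, up to a constant. On Gaussian weights this order is optimal for the given entropy, and additive corrections of small entropy cannot reach it.

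**Limitations and future work.** Our bounds concern weight reconstruction, not downstream accuracy, and we report no experiments. The constants in Theorem 4 are not optimized and are too small to certify a gain at present model sizes. A lossless rotation saves parameters only when the architecture absorbs it. The sharp constant, the range $m\gg b^2$, and the limits of non-orthogonal changes of basis remain open.

## A Proofs

### A.1 Preliminaries

**Fact 1** (Little noncommutative Grothendieck inequality; Haagerup, 1985). Let $\Theta$ be a linear map from the complex $b\times b$ matrices, with the operator norm, to a Hilbert space. There are positive semidefinite $D_1,D_2$ of trace one such that, for all $Y$,

$$\|\Theta Y\|^2\le\|\Theta\|^2\big(\operatorname{tr}D_1Y^*Y+\operatorname{tr}D_2YY^*\big).$$

**Fact 2** (Naor et al., 2014). Given a real bilinear form on $b\times b$ matrices, a randomized polynomial-time algorithm finds a pair of orthogonal matrices whose expected value is at least one third of the maximum over such pairs.

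**Fact 3** (See Hinrichs et al., 2017). For $0<\epsilon<1$, the $d\times r$ matrices with orthonormal columns have an operator-norm $\epsilon$-net of at most $(C/\epsilon)^{dr-r(r+1)/2}$ points.

**Fact 4** (Pisier, 1986). For a standard Gaussian vector $z$, a continuously differentiable $f$ and $p\ge1$,

$$\|f(z)-\mathbb Ef(z)\|_{L^p}\le C\sqrt p\,\big\|\,\|\nabla f(z)\|\,\big\|_{L^p}.$$

**Fact 5.** Let $z,z'$ be jointly Gaussian, each standard, with cross-covariance $\Gamma$. If $f,f'$ are even and square integrable, then

$$|\operatorname{Cov}(f(z),f'(z'))|\le\|\Gamma\|^2\|f\|_{L^2}\|f'\|_{L^2}.$$

To see this, diagonalize $\Gamma$ by its singular value decomposition and expand in Hermite polynomials. Only degrees of at least two contribute.

### A.2 Proof of Theorems 1 and 2

*Proof of Theorem 1.* Assume (b), and order the columns of the mask by decreasing size. Column $j\le r$ then forbids at most $j-1$ rows. Let $E$ be an $r$-dimensional space containing the rows of $W$.

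For $j=r,\dots,1$, choose a unit vector $q_j\in E$ orthogonal to $q_{j+1},\dots,q_r$ and to the rows forbidden in column $j$. This is possible because there are at most $r-1$ linear conditions. Complete $Q$ with an orthonormal basis of $E^\perp$. Then $WQ$ is supported in the mask.

Assume (a). Let $V$ be an $m\times r$ Vandermonde matrix with distinct nodes, and put

$$W_\epsilon=V\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^r)\,[\,I_r\ \ 0\,].$$

Along a sequence $\epsilon\to0$, the rotations $Q_\epsilon$ given by (a) use the same mask and converge to some $Q\in O(d)$.

Suppose column $t$ of this mask forbids at least $j\le r$ rows. The vector $(\epsilon^i(Q_\epsilon)_{it})_{i\le r}$ is annihilated by $j$ rows of $V$, whose first $j$ columns form an invertible matrix. Its first $j$ entries are therefore $O(\epsilon^{j+1})$. Hence $Q_{it}=0$ for $i\le j$.

The first $j$ rows of $Q$ are thus supported on columns that forbid fewer than $j$ rows. These rows of $Q$ are independent, so there are at least $j$ such columns. ∎

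*Proof of Theorem 2.* Apply Theorem 1 with $r=\min(m,d)$. A block mask satisfies (b) exactly when its $j$-th largest block column has at least $m/B-j+1$ blocks, for every $j$. We may therefore count in blocks and assume $B=1$. Write $d=qM$.

We need columns of lengths $(m-j+1)_+$, for $1\le j\le d$. These lengths sum to $\nu$. So $\nu\le qNm$ is necessary, and this inequality rearranges to $m\le m_\star$.

Conversely, assume $\nu\le qNm$. Any $M$ lengths that are each at most $m$ and sum to at most $Nm$ can share a group of columns. Indeed, filling the columns in turn, moving cyclically through the rows, uses each row at most $N$ times. It remains to divide the lengths into $q$ such sets.

*Case $m\ge d$.* The lengths are consecutive integers. Cut them into $M$ runs of length $q$, and give each set one number from each run. Two runs assigned in opposite orders contribute equally to all sets.

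If $M$ is odd, treat three runs together. Give set $i\in\{0,\dots,q-1\}$ the offsets $i$ and $(i+h)\bmod q$ in the first two, where $h=\lfloor q/2\rfloor$. The $t$-th smallest sum of these offsets, counting from zero, is $h+t$ or $h+t-1$. Give that set the offset $q-1-t$ in the third run.

In both cases the totals differ by at most one. Each is therefore at most $\lceil\nu/q\rceil\le Nm$.

*Case $m<d$ and $2N\le M$.* Here $m+1\le2qN$. The sets $\{j,m-j\}$ partition $\{0,\dots,m\}$ into at most $qN$ parts, each of sum at most $m$. Give at most $N$ parts to each group, and pad with zeros.

*Case $m<d$ and $2N>M$.* Since $d+1\le2qN$, the first case applies to $d\times d$ matrices. Pad $W$ with zero rows. ∎

### A.3 Proof of Theorem 3

With probability at least $1-e^{-n/2}$, we have $\|W\|_F\le2\sqrt n$. Suppose also that $\|WQ-S\|_F\le\epsilon\|W\|_F$. We may take $S$ to be a restriction of $WQ$, so that $\|S\|_F\le2\sqrt n$.

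Such matrices $S$ have a $2\epsilon\sqrt n$-net of at most $2^n(3/\epsilon)^k$ points. Write each net point as $S'V^\top$, where $V$ has $r=\min(m,d)$ orthonormal columns. Approximate $QV$ using Fact 3, whose exponent equals $n-\nu$.

Then $W$ lies within $6\epsilon\sqrt n$ of one of at most $C^n\epsilon^{-(k+n-\nu)}$ fixed matrices. Each such ball has Gaussian measure at most $(C\epsilon)^n$. The total probability is at most $(C\epsilon^\delta)^n$. This is at most $e^{-n}$ for $\epsilon=e^{-C'/\delta}$ with $C'$ large. ∎

### A.4 Proof of Lemma 1

Consider one strip, and divide its contribution by $p_{\mathcal I}$. This contribution is a concave function of the block energies, since $\ell$ is a minimum of linear functions. The last energy $e$ enters only through $\min(R,e)-\tau e$.

Put $h(e)=\mathbb E\min(R,e)$. Then $-h''$ is the density of $R$, which is positive on $(0,\infty)$.

**No tilt.** Let $F(\lambda)$ be the expected contribution when $T=0$. For the uniform profile, $F=0$ by the definition of $\tau$.

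For any other profile, average over permutations of $(\xi_{ji})_{i\in\mathcal I}$, successively for $j=1,\dots,M$. Each average replaces $e_j$ by its uniform-profile version. By Jensen's inequality, it can only increase the expected contribution. The last increase is strict because $h$ is strictly concave. Thus $F(\lambda)<0$. By continuity and compactness, $F\le-c$ on unbalanced profiles. Summing over strips gives

$$\mathbb E\,\Phi(XG)\le-c\,\omega\qquad\text{when }T=0.\tag{3}$$

**Reduction to diagonal covariance.** Put $\theta_i=u_i^\top Tu_i$, and condition on $T,G_1,\dots,G_{M-1}$. The last energy has the law of $\operatorname{tr}(Y^\top KY)$, where $Y$ is a standard Gaussian $B\times B$ matrix and $K_{ii}=\lambda_i(1+\theta_i)$. Averaging over sign changes of the rows of $Y$ removes the off-diagonal terms. By concavity, we get an upper bound by replacing the last energy with

$$e_M+\Delta,\qquad\Delta=\sum_{i\in\mathcal I}\lambda_i\theta_i\xi_{Mi}.$$

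**Part (b).** Use the inequality

$$\min(R,e_M+\Delta)\le\min(R,e_M)+\Delta\mathbf 1\{e_M<R\}.$$

Conditionally on $g$, the additional terms, including $-\tau\Delta$, have total weighted expectation $\sum_ip_i\theta_i\psi_i(g)=\langle A(g),T\rangle$. Now apply (3).

**Part (a).** Averaging over the sign cancels $-\tau\Delta$. It replaces $h(e_M)$ by $\frac12[h(e_M+\Delta)+h(e_M-\Delta)]$, which is never larger.

For balanced profiles, $h''\le-c$ on $[1/2,3]$ by compactness. Consider the event that $\xi_{Mi}\in[1,2]$ for all $i\in\mathcal I$. On it, $e_M\pm\Delta/2\in[1/2,3]$, so

$$\tfrac12[h(e_M+\Delta)+h(e_M-\Delta)]\le\tfrac12[h(e_M+\Delta/2)+h(e_M-\Delta/2)]\le h(e_M)-c\Delta^2.$$

The event has probability at least $c$. Conditionally on it, the $\xi_{Mi}$ remain independent, so $\mathbb E\Delta^2\ge c\sum_i\lambda_i^2\theta_i^2\ge c\sum_i\lambda_i\theta_i^2$.

Sum over the balanced strips and add (3). The unbalanced strips contribute at most $\omega$ to $\sum_ip_i\theta_i^2$, which proves (a). ∎

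### A.5 Proof of Lemma 2

Put $\gamma=\sqrt{b/m}$. The hypotheses give $\gamma\le1$ and $b^{-1/2}\le\sqrt{c_0}\,\gamma$. The constants $c,C$ below do not depend on $c_0$, which is chosen last.

If $\omega\ge1/2$, there is nothing to prove. Otherwise, delete the unbalanced strips and renormalize. The new values of $\alpha$ and $\beta$ are at most $2\alpha$ and $2(\beta+B\omega)$. We may therefore assume that all strips are balanced and that there are at most $m$ rows. We may also assume $\alpha\le\gamma/256$. We show that $\beta\ge c\gamma$.

**Step 1: a subspace with a Frobenius bound.** Define

$$(\Theta Y)_i=\sqrt{p_i}\,\big(u_i^\top Yu_i-\operatorname{tr}Y/b\big).$$

If $Y$ is real and $\|Y\|\le1$, then half the traceless part of $(Y+Y^\top)/2$ is a tilt. Hence $\|\Theta Y\|^2\le4\alpha$. Separating real and imaginary parts gives $\|\Theta\|^2\le8\al\!$ on complex matrices, that is, $\|\Theta\|^2\le 8\alpha$.

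By Fact 1, there is a real positive semidefinite $D$ of trace one with $\|\Theta Y\|^2\le16\alpha\operatorname{tr}(DY^2)$ for all real symmetric $Y$. Let $V_0$ be spanned by the eigenvectors of $D$ with eigenvalue at most $2/b$. Then $\dim V_0\ge b/2$, and

$$\|\Theta Y\|^2\le(\gamma/b)\|Y\|_F^2\quad\text{for symmetric }Y\text{ supported on }V_0.\tag{4}$$

Let $V\subseteq V_0$ be any subspace of dimension at least $b/4$. Let $\Pi$ be its orthogonal projection, and set

$$v_i=\Pi u_i,\qquad\Sigma_V=\sum_ip_iv_iv_i^\top,\qquad\mathsf K_V=\sum_ip_iv_i^{\otimes4}.$$

For symmetric $Y$ supported on $V$, Cauchy–Schwarz gives $|\langle\Sigma_V-\Pi/b,Y\rangle|\le\|\Theta Y\|$. Combining this with (4), and separately taking $Y=\Pi$, yields

$$\|\Sigma_V\|_F\le\frac2{\sqrt b},\qquad\operatorname{tr}\Sigma_V\ge\frac14-2\sqrt\alpha\ge\frac18.\tag{5}$$

The number of rows enters through

$$\|\mathsf K_V\|_F^2=\sum_{i,j}p_ip_j\langle v_i,v_j\rangle^4\ge\sum_ip_i^2\|v_i\|^8\ge\frac{(\operatorname{tr}\Sigma_V)^4}m\ge\frac1{64^2m}.\tag{6}$$

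**Step 2: removing the Gaussian part.** Let $\mathsf H_V$ be the symmetric four-tensor on $V$ with

$$\mathsf H_V(x,x,x,x)=\sum_ip_i\Big(\langle u_i,x\rangle^4-\frac6b\langle u_i,x\rangle^2\|x\|^2+\frac3{b^2}\|x\|^4\Big).$$

For $V'\subset V$, the tensor $\mathsf H_{V'}$ is the restriction of $\mathsf H_V$. By (5),

$$\|\mathsf H_V-\mathsf K_V\|_F\le\frac6b\|\Sigma_V\|_F\sqrt b+\frac3b\le\frac{15}b.\tag{7}$$

Put $s_V=\|\mathsf H_V\|_F^2$ and $s_0=10^{-4}/m$. For small $c_0$, (6) and (7) imply

$$s_V\ge s_0,\qquad \tfrac12s_V\le\|\mathsf K_V\|_F^2\le2s_V.\tag{8}$$

For symmetric $Y$ supported on $V$, expansion gives

$$\langle\mathsf H_V,Y\otimes Y\rangle=\|\Theta Y\|^2-\frac4b\operatorname{tr}(\Sigma_VY^2)+\frac2{b^2}\|Y\|_F^2.$$

Write $\|\cdot\|_{j|k}$ for the operator norm of a tensor viewed as a matrix with $j$ row indices and $k$ column indices. The $2|2$ matrix of $\mathsf H_V$ is self-adjoint and vanishes on antisymmetric matrices. Therefore (4) and (5) give

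$$\|\mathsf H_V\|_{2|2}\le\gamma/b+8b^{-3/2}+2b^{-2}\le11\gamma/b.\tag{9}$$

**Step 3: removing heavy directions.** Put $\sigma_V=4s_V/\sqrt{bs_0}$, and start from $V=V_0$. Whenever a unit vector $x\in V$ has $\|\mathsf H_V(x,\cdot,\cdot,\cdot)\|_F>\sigma_V$, replace $V$ by $V\cap x^\perp$.

Each replacement decreases $s_V$ by at least $\sigma_V^2$. It thus increases $1/s_V$ by at least $\sigma_V^2/s_V^2=16/(bs_0)$. But $1/s_V\le1/s_0$ as long as $\dim V\ge b/4$. So the process stops after at most $b/16$ replacements.

Fix the final $V$ and drop the subscripts. Since $\sigma\ge4\sqrt{s_0/b}\ge c\gamma/b$, we have

$$\|\mathsf H\|_{1|3}\le\sigma,\qquad\|\mathsf H\|_{2|2}\le C\sigma,\qquad s/\sigma=\gamma/400.\tag{10}$$

**Step 4: a random matrix with a controlled spectrum.** In an orthonormal basis of $V$, define

$$Z_{jk}=\sum_{l,t}\mathsf H_{jklt}(g_lg_t-\delta_{lt}),$$

and extend $Z$ by zero on $V^\perp$. We claim that

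$$\mathbb E\operatorname{tr}Z^4\le C\sigma^2s.\tag{11}$$

By Wick's formula, the left side is a sum of at most 105 complete contractions of four copies of $\mathsf H$. No copy is contracted with itself, because of the subtracted $\delta_{lt}$. Each contraction is thus a loopless 4-regular multigraph on four vertices. It contains the four-cycle coming from the trace.

In such a graph, complementary pairs of vertices have equal edge multiplicities. The three multiplicities sum to four, and at least two are positive. Hence one of them equals two or three.

Contract the two complementary pairs with that multiplicity. Each pair produces the product of a $2|2$ or $1|3$ matrix of $\mathsf H$ with its transpose. By (10), this product has Frobenius norm at most $C\sigma\sqrt s$. Cauchy–Schwarz bounds the remaining contraction by $C\sigma^2s$, proving (11).

Let $\widehat Z$ be obtained by clipping the eigenvalues of $Z$ to $[-\Lambda\sigma,\Lambda\sigma]$, for a constant $\Lambda$ to be chosen. Let $Z'$ be defined like $Z$, with $\mathsf K$ in place of $\mathsf H$. By (11) and (7),

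$$\mathbb E\|Z-\widehat Z\|_F^2\le\frac{\mathbb E\operatorname{tr}Z^4}{\Lambda^2\sigma^2}\le\frac{Cs}{\Lambda^2},\qquad\mathbb E\|Z-Z'\|_F^2=2\|\mathsf H-\mathsf K\|_F^2\le\frac C{b^2}.\tag{12}$$

**Step 5: correlation with the marginal costs.** Set $\bar\psi_i=\mathbb E[\psi_i\mid\Pi g]-\mathbb E\psi_i$ and $\bar A=\sum_ip_i\bar\psi_iu_iu_i^\top$.

For $i\in\mathcal I$, the function $\psi_i$ depends on $g$ only through $\sum_{a\in\mathcal I}\lambda_a\langle u_a,g\rangle^2$, which is a summand of $e_1$. It is strictly increasing in this quantity. Indeed, when $e_1$ is raised, there is positive probability that it crosses $e_M$ while exactly $N-1$ of $e_2,\dots,e_{M-1}$ exceed $e_M$. Consequently,

$$\mathbb E[\psi_i\,(gg^\top-I)]=\sum_{a\in\mathcal I}\kappa_{ia}u_au_a^\top,\qquad\kappa_{ia}=\operatorname{Cov}(\psi_i,\langle u_a,g\rangle^2)\ge c.$$

The lower bound is uniform by compactness of the set of balanced profiles. Since $Z'=\sum_jp_j(\langle v_j,g\rangle^2-\|v_j\|^2)v_jv_j^\top$, we obtain

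$$\mathbb E\langle\bar A,Z'\rangle=\sum_{\mathcal I}\sum_{i,a\in\mathcal I}\sum_jp_ip_j\kappa_{ia}\langle v_i,v_j\rangle^2\langle v_a,v_j\rangle^2\ge c\|\mathsf K\|_F^2\ge cs.\tag{13}$$

Here all terms are nonnegative, and we kept those with $a=i$.

For strips $\mathcal I,\mathcal J$, let $\Gamma_{\mathcal{IJ}}=(\langle v_i,v_j\rangle)_{i\in\mathcal I,j\in\mathcal J}$. Apply Fact 5 to two copies of $g$ that agree on $V$ and are independent on $V^\perp$. This gives $|\mathbb E\bar\psi_i\bar\psi_j|\le C\|\Gamma_{\mathcal{IJ}}\|_F^2$ for $i\in\mathcal I$ and $j\in\mathcal J$. The weights within a strip are comparable, so

$$\begin{aligned}\mathbb E\|\Pi\bar A\Pi\|_F^2&\le C\sum_{\mathcal I,\mathcal J}p_{\mathcal I}p_{\mathcal J}\|\Gamma_{\mathcal{IJ}}\|_F^4\le C\|\mathsf K\|_F^2\le Cs,\\ \mathbb E(\operatorname{tr}\bar A)^2&\le C\sum_{\mathcal I,\mathcal J}p_{\mathcal I}p_{\mathcal J}\|\Gamma_{\mathcal{IJ}}\|_F^2\le C\|\Sigma\|_F^2\le C/b.\end{aligned}\tag{14}$$

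By (12)–(14) and Cauchy–Schwarz,

$$\mathbb E\langle\bar A,\widehat Z\rangle\ge cs-C\sqrt s\,\big(1/b+\sqrt s/\Lambda\big).$$

By (8), $1/b\le100\sqrt{c_0s}$. Choosing $\Lambda$ large and then $c_0$ small makes the right side at least $cs$, with a new $c$.

**Step 6: the tilt.** The matrix

$$T=\frac{\widehat Z-(\operatorname{tr}\widehat Z/b)I}{2\Lambda\sigma}$$

is a tilt that depends only on $\Pi g$. Also, $|\langle\mathbb EA,T'\rangle|\le\beta$ for every tilt $T'$. Using (10) and (14),

$$2\beta\ge\mathbb E\langle A-\mathbb EA,T\rangle=\mathbb E\langle\bar A,T\rangle\ge\frac{cs}{2\Lambda\sigma}-\frac12\mathbb E|\operatorname{tr}\bar A|\ge c\gamma-\frac C{\sqrt b}.$$

Since $b^{-1/2}\le\sqrt{c_0}\,\gamma$, the lemma follows for small $c_0$. ∎

### A.6 Proof of Theorem 4

**Lemma 3** (Orthonormalization). *Let $\|X\|_F=1$ and $b\ge2MB$. Let the tilt in (2) depend only on $g$ and on independent randomness. Then $U=G(G^\top G)^{-1/2}$ satisfies*

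$$|\,b\,\mathbb E\Phi(XU)-\mathbb E\Phi(XG)|\le C/\sqrt b,\qquad\mathbb E\|XU\|_F^2\le C/b.$$

*Proof.* The matrix $I+T$ has trace $b$ and norm at most two. Its rank is thus at least $b/2$, and $G$ has full column rank almost surely.

Put $\Omega=G^\top G/b$. Each entry of $\Omega-I$ has fourth moment $O(b^{-2})$. For entries within the first $M-1$ blocks, this is the usual bound for Gaussian inner products. For the others, condition on those blocks and on $T$. A cross entry is then Gaussian with variance at most $2\|G_j\|_F^2/b^2$. An entry within the last block is a centered Gaussian quadratic or bilinear form with matrix $(I+T)/b$, whose Frobenius norm is at most $2/\sqrt b$. The same conditioning gives $\mathbb E\|XG\|_F^4\le C$.

We have $\sqrt b\,XU=XG\,\Omega^{-1/2}$. On the event $\|\Omega-I\|\le1/2$, (1) gives

$$|b\,\Phi(XU)-\Phi(XG)|\le C\|\Omega-I\|\,\|XG\|_F^2,\qquad b\|XU\|_F^2\le2\|XG\|_F^2.$$

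The complementary event has probability $O(b^{-2})$, and $b\|XU\|_F^2\le b$ always holds. Cauchy–Schwarz now gives both claims. ∎

*Proof of Theorem 4.* Let $X$ be a panel, and put $\gamma=\sqrt{b/m}$. Let $X_t$ be its restriction before round $t$. The width of $X_t$ lies in $[b/2,b]$, so Lemma 2 applies when $m/b^2$ is small enough. That lemma holds for every matrix, so the dependence of $X_t$ on earlier rounds is harmless.

Lemmas 1–3 give, for the frame $U_t$,

$$\mathbb E[\Phi(X_tU_t)\mid X_t]\le-\frac{c\gamma}b\|X_t\|_F^2,\qquad\mathbb E[\|X_{t+1}\|_F^2\mid X_t]\ge\Big(1-\frac Cb\Big)\|X_t\|_F^2.$$

In the first inequality, the term $C/\sqrt b$ from Lemma 3 has been absorbed into $c\gamma$. The second shows that $\mathbb E\|X_t\|_F^2\ge c\|X\|_F^2$ in every round. The $\lfloor b/(2MB)\rfloor$ rounds therefore contribute at most $-c\gamma\|X\|_F^2$.

Each frame in the final completion is uniformly distributed in a space of dimension at least $b/2$. By (3) and Lemma 3 with $T=0$, these frames together contribute at most $C\|X\|_F^2/\sqrt b$. This is again absorbed when $m/b^2$ is small. Summing over panels gives $\mathbb E\Phi(WQ)\le-c\gamma\|W\|_F^2$, which is the claimed bound.

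It remains to implement Algorithm 1. For step 2, apply Fact 2 to the form $\langle\Theta Y,\Theta Y'\rangle$, with $\Theta$ as in Appendix A.5. Its maximum over orthogonal matrices is at least $\alpha$, since their convex hull is the operator-norm ball. One of the two returned matrices, say $Y$, satisfies $\|\Theta Y\|^2\ge\langle\Theta Y,\Theta Y'\rangle$. Half of its traceless symmetric part is a tilt of expected value at least $\alpha/12$.

For step 3, diagonalize $A(g)$. The optimal tilt is $+1$ on the lower half of the eigenbasis, $-1$ on the upper half, and zero on a middle vector if there is one. Each $\psi_i$ is a Gaussian integral in bounded dimension. Estimating these integrals to mean absolute error $\epsilon$ loses at most $2\epsilon$ in $\mathbb E\langle A,T\rangle$. Polynomially many independent samples therefore suffice. ∎

### A.7 Proof of Theorems 5 and 6

*Proof of Theorem 5.* For each isometry $U$, the variable $\Phi(U(W))$ is a sum of independent centered subexponential terms. Bernstein's inequality gives

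$$\|\Phi(U(W))\|_{L^p}\le C(\sqrt{pn}+p).$$

We claim that $\|U-U'\|\le\epsilon\le1$ implies

$$\|\Phi(U(W))-\Phi(U'(W))\|_{L^p}\le C\sqrt\epsilon\,(\sqrt{pn}+p).\tag{15}$$

View a group as a vector $y$, and let $J$ range over unions of $M-N$ blocks. For $0<\eta\le1$, put $\ell_\eta(0)=0$ and

$$\ell_\eta(y)=-\eta\|y\|^2\log\sum_J\exp\Big(-\frac{\|y_J\|^2}{\eta\|y\|^2}\Big).$$

Then $|\ell-\ell_\eta|\le C\eta\|y\|^2$. The function $\ell_\eta$ is homogeneous of degree two, and its Hessian has norm at most $C/\eta$ away from zero. Its gradient is thus $(C/\eta)$-Lipschitz and vanishes at zero. Define $\Phi_\eta$ using $\ell_\eta$ in place of $\ell$.

The difference $\Phi_\eta(U(W))-\Phi_\eta(U'(W))$ has mean zero, and its gradient has norm at most $C(\epsilon/\eta)\|W\|_F$. Fact 4 bounds its $L^p$ norm by $C(\epsilon/\eta)(\sqrt{pn}+p)$.

The remainders $(\Phi-\Phi_\eta)(U(W))$ and $(\Phi-\Phi_\eta)(U'(W))$ have equal means. By Bernstein's inequality, each deviates from its mean by at most $C\eta(\sqrt{pn}+p)$ in $L^p$. Taking $\eta=\sqrt\epsilon$ proves (15).

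Now take $2^{-j}$-nets of $\mathcal U$ for $j\ge0$, and join each point to a nearest point of the preceding net. Level $j$ has at most $e^{p_j}$ points, where $p_j=P(j+2)$. The expected maximum of that many variables is at most $e$ times their largest $L^{p_j}$ norm. Summing over levels gives

$$\mathbb E\sup_U|\Phi(U(W))|\le C\sum_{j\ge0}2^{-j/2}(\sqrt{p_jn}+p_j)\le C\sqrt{Pn}.$$

The norm and direction of $W$ are independent. The left side therefore equals $n\,\mathbb E\sup_U|\operatorname{err}(U(W))-\tau|$. ∎

*Proof of Theorem 6.* Let $y$ be a standard Gaussian group, viewed as a vector. We first find $t>0$ such that

$$\mathbb E\exp\big(t[\ell(y)-\ell(y-v)]\big)\le1\quad\text{for every }v.\tag{16}$$

Let $v_0$ be a coordinate unit vector. The function $\ell$ is nondecreasing in each $|y_j|$, and its symmetries act transitively on the coordinates. Hence $\ell(y-v)$ stochastically dominates $\ell(y-av_0)$ whenever $0\le a\le\|v\|_\infty$.

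The function $H(a)=\mathbb E\ell(y-av_0)$ is smooth, even and nondecreasing for $a\ge0$. Symmetry and homogeneity give

$$H''(0)=\mathbb E[\ell(y)(y_1^2-1)]=2\tau>0.$$

Thus $H(a)-H(0)\ge ca^2$ on $[0,1]$.

If $\|v\|_\infty\le1$, then $\ell(y)-\ell(y-v)$ has mean at most $-c\|v\|^2$ and absolute value at most $C\|v\|(1+\|y\|)$. For $t\le1$, the left side of (16) is then at most $1-ct\|v\|^2+Ct^2\|v\|^2$.

If $\|v\|_\infty>1$, Cauchy–Schwarz bounds its square by

$$\mathbb Ee^{2t\ell(y)}\;\mathbb Ee^{-2t\ell(y-v_0)}=1-2t(H(1)-H(0))+O(t^2).$$

A single small $t$ therefore gives (16) in both cases.

Take a net $\mathcal N$ of $\mathcal L$ with $\epsilon=P/n$, and add the zero matrix. Put

$$D=\operatorname{dist}(W,\mathcal P),\qquad\Delta=\max_{L\in\mathcal N}\big[D^2-\operatorname{dist}(W-L,\mathcal P)^2\big]\in[0,D^2].$$

Multiplying (16) over the independent groups gives $\mathbb Ee^{t\Delta}\le|\mathcal N|$. Hence $\mathbb E\Delta\le CP\log(3n/P)$.

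Every $L\in\mathcal L$ satisfies

$$\operatorname{dist}(W-L,\mathcal P)^2\ge\big(\sqrt{D^2-\Delta}-\epsilon\sqrt n\big)_+^2\ge D^2-\Delta-2\epsilon\sqrt n\,D.$$

Since $\mathbb ED^2=\tau n$ and $\mathbb ED\le\sqrt n$, taking expectations proves the theorem. ∎
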